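\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Lf}{\mathcal{L}}
\newcommand{\pset}{\mathcal{P}}
\newcommand{\pop}{\mathcal{F}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\rs}{r^{\rm s}}
\newcommand{\ra}{r^{\rm a}}
\newcommand{\xs}{x^{\rm s}}
\newcommand{\mc}{\ell^{\rm mc}}
\newcommand{\wl}{w_{\rm L}}
\newcommand{\wu}{w_{\rm U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Safe Network-Agnostic Routing Must Imitate Uniform Altruism in Nonatomic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safe Network-Agnostic Routing Must Imitate Uniform Altruism}
\institute{}
\maketitle

\begin{abstract}
A planner who programs part of the traffic, such as a fleet of self-driving cars, would like to reduce congestion without knowing the network and without any risk of making it worse.
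Altruistic routing is known to fail this test, and this paper determines which behaviors pass it.
We study nonatomic congestion games with convex latencies and any number of user groups with arbitrary path sets.
A behavior is \emph{network-agnostic} if it reacts only to the latency functions and flows on a group's own paths, and is unaffected when an identical edge is added to each of them.
First, we show that such a behavior never raises total latency above its all-selfish value if and only if, in aggregate, it routes as though all users shared one level of altruism.
Second, we deduce how network-agnostic machines must be designed.
Among humans who take exactly shortest paths, no safe design changes total latency.
Among logit humans with a common noise scale, one explicit cost function strictly improves every suboptimal network, for any positive machine share common to all groups, provided its one parameter is large relative to the spread of marginal costs.
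No other nontrivial design is safe for all such spreads.
Finally, for logit users with diverse altruism, we find the exact bound on path externalities up to which no network can be harmed.
\end{abstract}

\section{Introduction}

More and more route choices are made by software, and the objective of that software is a design decision.
Since self-interested routing can be very inefficient~\cite{Roughgarden2005}, it is tempting to program automated vehicles to act for the common good.
These vehicles will share the road with humans who cannot be programmed, however, and who will move into any space that the machines vacate.

Brown~\cite{Brown2020} asked which cost functions such machines ought to be given.
He examined the obvious candidate, the marginal social cost, which yields optimal flows when everyone adopts it.
He found that its partial adoption can be \emph{perverse}: even on three parallel links, a mixture of altruistic and selfish traffic can do much worse than purely selfish traffic.
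Known guarantees against this restrict the topology of the network~\cite{BrownMarden,HillBrown,Sekar} or must be checked on the equilibria of the given instance~\cite{YiWei}.
For tolls, Brown and Marden~\cite{BrownMarden} proved that every edge-by-edge mechanism which improves the price of anarchy for sufficiently diverse users must harm some network.

That impossibility theorem concerns costs that add up along a path and users who minimize them exactly.
A machine need not use additive costs, and the standard models of transportation practice give humans some randomness in their choices~\cite{DaganzoSheffi,Fisk}.
We therefore ask a more general question: among all the ways in which traffic might respond to the conditions on its own paths, which ones are \emph{safe}, meaning never worse than selfishness on any network?
We allow convex latencies, many groups of users, and arbitrary path sets, and prove the following.
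\begin{enumerate}
\item A network-agnostic population is safe if and only if its aggregate choices are those of a population with one common level of altruism (Theorem~\ref{thm:main}).
This covers arbitrary mixtures of altruism levels, edge cost biases, and non-additive rules, provided they ignore an identical edge added to every path.
\item If the humans take exactly shortest paths, safe machines accomplish nothing (Corollary~\ref{cor:wardrop}).
If they choose by the logit rule with a common noise scale and form a fraction $\rs\in(0,1)$ of each group, the machines should minimize
\[
\text{marginal cost of the path}\;+\;T\log\frac{\text{the group's flow on the path}}{\text{the group's human flow on the path}}.
\]
This strictly improves every suboptimal network on which the marginal costs of a group's paths differ by at most $T\log(1/\rs)$.
Given such a bound on the differences, it is the only nontrivial safe network-agnostic design, up to the choice of $T$ (Corollary~\ref{cor:design}).
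\item For logit users, some diversity is harmless when congestion externalities are bounded.
We find the exact threshold in terms of the least and greatest average altruism on a path (Theorem~\ref{thm:threshold}).
We also give an explicit share above which Brown's fully altruistic machines cause no harm among logit humans (Theorem~\ref{thm:mass}).
\end{enumerate}
These results have a common explanation.
Altruism does harm when users sort themselves, so that different parts of the network respond to externalities with different strength.
The logarithmic term above makes the machines compensate for the humans, so that the traffic as a whole responds with the same strength everywhere.

\section{Model and Related Work}

\subsection{Routing Problem}

A routing problem has a finite edge set $E$ and finitely many \emph{groups} of users.
Group $i$ has mass $r_i>0$ and a finite list $\pset_i$ of \emph{paths}, each a subset of $E$.
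Path sets and total mass are arbitrary.\footnote{Any such system can be drawn on a two-terminal series-parallel graph with restricted path sets: place the edges in series and give each a free bypass. We do not count bypasses as edges.}
We regard the lists as disjoint, so that a path open to two groups is counted twice, and write $\pset$ for their union.
A group with a single path is called \emph{background traffic}.
It makes no decision, and assumptions about behavior never apply to it.

A flow $x\in\mathbb{R}_{\geq0}^{\pset}$ is feasible if $\sum_{p\in\pset_i}x_p=r_i$ for all $i$.
The \emph{split} of group $i$ is the probability vector $(x_p/r_i)_{p\in\pset_i}$, and the flow on edge $e$ is $x_e=\sum_{p\ni e}x_p$.
Each edge has a nondecreasing, convex, continuously differentiable latency function $\ell_e:[0,\infty)\to[0,\infty)$, with marginal cost $\mc_e(z)=\ell_e(z)+z\ell_e'(z)$.
Summing along paths gives the vectors $\ell(x),\mc(x)\in\mathbb{R}^{\pset}$.
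The cost of a flow is its total latency
\[
\Lf(x)=\sum_{e\in E}x_e\ell_e(x_e),
\]
a convex function with gradient $\mc(x)$.

\subsection{Heterogeneous Routing Game}

\subsubsection{Selfish Choice.}
Each group has a \emph{type} $\theta$.
The type fixes a number $n\geq2$ of paths and the set $D_\theta(v)$ of splits that selfish users may choose when the path latencies are $v\in\mathbb{R}^n$.
We allow two kinds.
For a \emph{Wardrop} type, $D(v)$ consists of the splits supported on the minimizers of $v$.
For a \emph{random utility} type, each user minimizes $v_p+\xi_p$, where $\xi$ is a random vector of private tastes whose pairwise differences have no atoms, and $D(v)$ is the single vector of choice probabilities.
The main example is the \emph{logit} type
\begin{equation}\label{eq:logit}
D_p(v)=\frac{e^{-v_p-b_p}}{\sum_q e^{-v_q-b_q}},
\end{equation}
with arbitrary path biases $b_p$.
All logit groups are assumed to have the same noise scale, which~\eqref{eq:logit} takes as the unit of time.

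For either kind, $D$ is the superdifferential of the finite concave function $v\mapsto\mathbb{E}[\min_p(v_p+\xi_p)-\min_p\xi_p]$, with $\xi=0$ in the Wardrop case.
Subdifferentials of finite convex functions are maximal monotone~\cite[Corollary~31.5.2]{Rockafellar}, which here means that
\begin{equation}\label{eq:maxmon}
y\in D(v)\iff \ip{v-\bar v}{y-\by}\leq0\ \text{ for all }\bar v\in\mathbb{R}^n,\ \by\in D(\bar v).
\end{equation}
Adding a constant to all entries of $v$ does not change $D(v)$.
If $v_p\to-\infty$ with the other entries fixed, then $D(v)$ concentrates on $p$.

\subsubsection{Altruistic Choice.}
A user with \emph{altruism weight} $w\geq0$ adds $w$ times the marginal social cost to her private cost, so such users split according to $D(\ell+w\mc)$.
For Wardrop types this is the altruism level $w/(1+w)$ of~\cite{Chen}.
For $w=\infty$ we read $D(\ell+w\mc)$ as the set of splits supported on the minimizers of $\mc$.
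These \emph{full altruists} are the altruistic users of~\cite{Brown2020}.

\subsubsection{Network-Agnostic Behavior.}
The \emph{state} of edge $e$ under flow $x$ is the pair $(\ell_e,x_e)$, consisting of its entire latency function and its flow.
The \emph{view} of a group lists, for each of its paths, the multiset of edge states on that path.
A view $V$ determines the path latencies $\ell(V)$ and marginal costs $\mc(V)$.

A \emph{network-agnostic behavior} for type $\theta$ is a set $F_\theta$ of pairs $(V,y)$, read as ``the group is content with split $y$ when its view is $V$,'' such that:
\begin{enumerate}
\item[(i)] if $y_p>0$, then every state on path $p$ has positive flow;
\item[(ii)] the pair remains in $F_\theta$ if one and the same state, with positive flow, is appended to every path of $V$.
\end{enumerate}
Condition (i) only discards pairs that can never occur.
Condition (ii) says that an identical stretch of road on all paths does not affect the choice among them.
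It holds whenever each user minimizes $\sum_{e\in p}\kappa(\ell_e,x_e)+\xi_p$ for some personal function $\kappa$, so it admits any mixture of altruism weights, edge cost biases and local tolls.
It does not require additivity.

A \emph{population} $\pop$ is any family of types, each with a network-agnostic behavior.
In a routing problem whose types belong to $\pop$, a feasible flow $x$ is a \emph{Nash flow} if each group's view and split form a pair in its behavior.
A feasible flow $\bx$ is a \emph{selfish flow} if each group's split lies in $D_\theta$ of its path latencies under $\bx$.
A behavior may omit some views altogether, in which case nothing is claimed about them.

\subsection{Performance Metrics: Perversity, Spread and Externality}

Following~\cite{Brown2020,BrownMarden}, the \emph{perversity index} of $\pop$ is the supremum of $\Lf(x)/\Lf(\bx)$ over all routing problems, Nash flows $x$ and selfish flows $\bx$.
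We call $\pop$ \emph{safe} if $\Lf(x)\leq\Lf(\bx)$ always holds, and \emph{perverse} otherwise.
As in those papers, only latency is counted; private tastes do not enter $\Lf$.

Our quantitative results use two parameters, neither of which restricts topology.
The \emph{spread} of a view is $\max_p\mc_p(V)-\min_p\mc_p(V)$, and the spread of a flow is the largest spread of any group's view.
The \emph{externality} of a pair of flows $(x,\bx)$ is
\[
\max_{p\in\pset}\ \sum_{e\in p}m_e\ell_e'(m_e),\qquad m_e=\max\{x_e,\bx_e\}.
\]
It bounds the delay that one user imposes on all the others.
If the marginal-cost ratio is at most $\gamma$, as in~\cite{Brown2020}, and no path has latency above $M$ at the loads $m_e$, then the spread is at most $\gamma M$ and the externality is at most $(\gamma-1)M$.

\subsection{Related Work}

\subsubsection{Altruism and Biased Costs.}
Heterogeneous altruism is studied in~\cite{Chen}, and general cost biases in~\cite{KleerSchafer,MeirParkes}.
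Brown~\cite{Brown2020} exhibits the harm of partial altruism and proposes diverse altruism levels and arbitrary biases as the next questions.
Guarantees of no harm are given for parallel networks in~\cite{BrownMarden}, for serially linearly independent networks with affine latencies in~\cite{Sekar}, and for series-parallel networks with all paths open to everyone in~\cite{HillBrown}.
Yi and Wei~\cite{YiWei} give conditions for improvement and deterioration on a fixed instance.
In particular, they observe that full altruists cause no harm if the human flow on each path stays below that path's all-selfish flow.
Our proof of Theorem~\ref{thm:mass} starts from the same comparison and bounds the cost of its failure.

\subsubsection{Network-Agnostic Pricing.}
The closest result to Theorem~\ref{thm:main} is that of Brown and Marden~\cite{BrownMarden}.
They show that a non-perverse edge toll must have the form $\kappa_1\ell_e+\kappa_2x_e\ell_e'$, and that none improves the price of anarchy when toll sensitivities can approach zero.
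Theorem~\ref{thm:main} is an exact characterization for a much larger class of behaviors and for random utility users, and it is this generality that reveals a useful safe design.
Their counterexamples need only one origin and destination with all paths open, whereas ours use many groups, so neither theorem contains the other.

\subsubsection{Stackelberg Routing and Piecemeal Reform.}
A planner who knows the whole instance can route her share centrally~\cite{Bonifaci,Roughgarden2004}, and can always avoid harm by copying the selfish flow.
Among Wardrop users, even she may need a substantial share before any improvement is possible~\cite{SharmaWilliamson}.
In welfare economics, reducing all distortions in the same proportion is a classical way to guarantee a gain~\cite{FosterSonnenschein}, and dispersion in distortions is known to be costly~\cite{AndersonNeary}.
The easy direction of Theorem~\ref{thm:main} is the routing form of this principle; our contribution is the converse.

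\subsubsection{Methods.}
The convex program for logit equilibrium is due to Fisk~\cite{Fisk}.
Our plan of turning violated inequalities into a congestion game follows the tightness proof for smoothness bounds in~\cite{Roughgarden2015}, and resembles converse passivity theorems in control~\cite{KhongSchaft}.

\section{Contribution: Safe Populations Imitate Uniform Altruists}

The class of network-agnostic behaviors is very large, and one might expect many of its members to be safe.
Our main result says that all safe populations are described by a single number.

\begin{theorem}\label{thm:main}
A network-agnostic population $\pop$ of Wardrop and random utility types is safe if and only if there is one constant $c\in[0,\infty]$ such that
\begin{equation}\label{eq:main}
y\in D_\theta\big(\ell(V)+c\,\mc(V)\big)\qquad\text{for every type $\theta$ and every }(V,y)\in F_\theta.
\end{equation}
\end{theorem}

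The proof is in Section~\ref{sec:proof}.
The constant $c$ may depend on neither the type nor the view.
On the other hand,~\eqref{eq:main} constrains only the aggregate split, so the members of a group may behave differently as long as their differences cancel.

This settles the design problem for network-agnostic machines.
Fix a human fraction $\rs\in(0,1)$ and write $\Lambda=\log(1/\rs)$.
A \emph{design} is a population in which every pair $(V,y)$ satisfies $y\geq\rs y^{\rm s}$ for some $y^{\rm s}\in D_\theta(\ell(V))$; that is, the humans remain selfish and the machines supply the rest of $y$.
It \emph{covers spread} $\Gamma$ if, for each type, every view with positive flows and spread at most $\Gamma$ appears in some pair.

We will use the fact that any prescribed differences between path latencies, and between path marginal costs, occur in some such view.
Indeed, after adding a large $M$ to all latencies and $3M/2$ to all marginal costs we have $\ell_p\leq\mc_p\leq2\ell_p$, and each path can then be one affine edge with unit flow.

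\begin{corollary}\label{cor:wardrop}
If a safe design contains a Wardrop type and covers some spread $\Gamma>0$, then all its Nash flows are selfish flows.
\end{corollary}

\begin{proof}
Suppose $c>0$ in~\eqref{eq:main}.
For the Wardrop type, take a view in which path $1$ has marginal cost $\Gamma$ above that of all other paths, and latency $\varepsilon$ below theirs, where $0<\varepsilon<c\Gamma$.
The humans force $y_1\geq\rs$, while~\eqref{eq:main} forces $y_1=0$.
Hence $c=0$.
\qed
\end{proof}

Noise changes the answer.
Let $\xs_p$ be the human flow on path $p$, and let each machine choose a path of its group that minimizes
\begin{equation}\label{eq:design}
J^T_p(x)=\mc_p(x)+T\log\frac{x_p}{\xs_p}.
\end{equation}
For $T=0$ the machines are full altruists.
For $T>0$ they also avoid paths on which they crowd together apart from the humans.
To describe the outcome, for $T\in(0,\infty]$ let $x^T$ be the unique feasible minimizer of the strictly convex function $\Psi+\Lf/T$, where
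\[
\Psi(x)=\sum_{e\in E}\int_0^{x_e}\ell_e(z)\,dz+\sum_{p\in\pset}x_p(b_p+\log x_p).
\]
By the first-order conditions, $x^T$ is the unique flow in which every logit group has split $D(\ell+\mc/T)$.
In particular, $x^\infty$ is the selfish flow $\bx$.

\begin{corollary}\label{cor:design}
Let all types be logit, with human fraction $\rs\in(0,1)$.
\begin{enumerate}
\item[(a)] Let the machines use~\eqref{eq:design} with $0<T<\infty$.
A flow with spread at most $T\Lambda$ is a Nash flow if and only if it equals $x^T$.
Moreover, $\Lf(x^T)\leq\Lf(\bx)$, with strict inequality unless $\bx$ is optimal, and $\Lf(x^T)$ decreases to the optimal cost as $T\downarrow0$.
\item[(b)] A safe design that covers spread $\Gamma>0$ either always routes selfishly, or produces the same splits as~\eqref{eq:design} for a single $T\geq\Gamma/\Lambda$ on all views of spread at most $\Gamma$.
\end{enumerate}
\end{corollary}

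\begin{proof}
(a) Consider one group in a Nash flow, and let $J$ be the least value of~\eqref{eq:design} on its paths.
Some path $q$ has $x_q/\xs_q\geq1/\rs>1$.
Machines use it, so $J\geq\mc_q+T\Lambda\geq\max_p\mc_p$.
A path without machines therefore has $J^T_p=\mc_p\leq J$.
So all paths have cost $J$, which gives $x_p\propto\xs_pe^{-\mc_p/T}$, and the split is $D(\ell+\mc/T)$.
Conversely, for this split and spread at most $T\Lambda$, the cost $J^T_p$ is constant and $x_p/\xs_p\geq e^{-\Lambda}/\rs=1$.
So $x-\xs$ is a feasible best response for the machines.

For $T<T'\leq\infty$, adding the two inequalities that express the optimality of $x^T$ and $x^{T'}$ gives $\Lf(x^T)\leq\Lf(x^{T'})$, strictly unless $x^T=x^{T'}$.
If $x^T=\bx$, then $\mc(\bx)$ is constant on each group's paths, so $\bx$ is optimal.
Finally, $\Lf(x^T)\leq\min\Lf+T(\max\Psi-\min\Psi)$.

(b) Take $c$ from Theorem~\ref{thm:main}.
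Humans use every path, so $c<\infty$.
Let path $1$ have marginal cost $\Gamma$ above the others, and let its excess latency tend to infinity.
Then $D_1(\ell+c\,\mc)/D_1(\ell)\to e^{-c\Gamma}$.
In a design this ratio is at least $\rs$, so $c\Gamma\leq\Lambda$.
Either $c=0$, or $T=1/c\geq\Gamma/\Lambda$ and the calculation in (a) applies.
\qed
\end{proof}

If a network's feasible flows all have spread at most $\Gamma$, the choice $T=\Gamma/\Lambda$ makes total latency fall monotonically from the selfish value to the optimum as the machine share grows from $0$ to $1$.
The peak of harm at intermediate shares found in~\cite{Brown2020} does not occur.
The machines need not know the biases or even the noise scale: for scale $\eta$, the same proof shows that~\eqref{eq:design} imitates the common weight $\eta/T$.
That weight vanishes as $\eta\to0$, in agreement with Corollary~\ref{cor:wardrop}.

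The networks that defeat non-uniform populations in Theorem~\ref{thm:main} may have large externalities.
Our next result says exactly how large they must be.
For $0<\wl<\wu<\infty$, define
\begin{equation}\label{eq:kstar}
K^*(\wl,\wu)=\frac{4\left(\sqrt{\wl\wu}+\wl\wu\right)}{\left(\sqrt{\wu}-\sqrt{\wl}\right)^2},
\end{equation}
and extend this by its limits $K^*(\wl,\wl)=\infty$ and $K^*(\wl,\infty)=4\wl$.

\begin{theorem}\label{thm:threshold}
Let all types be logit, and let each group be a finite mixture of users with altruism weights in $[0,\infty)$.
\begin{enumerate}
\item[(a)] Suppose that in the Nash flow $x$ the average weight of the users of each path lies in $[\wl,\wu]$, and that the externality of $(x,\bx)$ is at most $K^*(\wl,\wu)$.
Then $\Lf(x)\leq\Lf(\bx)$.
\item[(b)] For every $K>K^*(\wl,\wu)$ there is a routing problem with all weights in $[\wl,\wu]$, externality at most $K$, and $\Lf(x)>\Lf(\bx)$.
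It has two groups with two paths each, affine latencies and no biases.
\end{enumerate}
\end{theorem}

For example, if the externality is at most $K$ and every user has weight at least $K/4$, then additional altruism cannot make the outcome worse than selfishness, however unevenly it is distributed.
No smaller floor has this property.
Because part (a) involves only averages, it also applies when many users are entirely selfish.

\begin{corollary}\label{cor:mild}
In the setting of Theorem~\ref{thm:threshold}, let all groups have the same distribution of weights, supported in $[0,w]$.
If the spread $\Gamma$ of $x$ and the externality $K$ of $(x,\bx)$ satisfy $K\sinh^2(w\Gamma/2)\leq1$, then $\Lf(x)\leq\Lf(\bx)$.
\end{corollary}

\begin{proof}
Let $\bar w$ be the mean weight; if $\bar w=0$ then $x=\bx$.
The derivative of $\log D_p(\ell+t\,\mc)$ in $t$ lies in $[-\Gamma,\Gamma]$.
So any two users of a group choose $p$ with probabilities within a factor $e^{w\Gamma}$, and the average weight on $p$ lies between $\wl=\bar we^{-w\Gamma}$ and $\wu=\bar we^{w\Gamma}$.
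Dropping the term $\wl\wu$ from~\eqref{eq:kstar} gives $K^*\geq1/\sinh^2(w\Gamma/2)$.
\qed
\end{proof}

Finally, we return to the full altruists of~\cite{Brown2020}.
By Corollary~\ref{cor:design}(b) they remain perverse among logit humans, since their split jumps when marginal costs cross.
For bounded spread and externality, however, they are harmless once they are numerous enough.

\begin{theorem}\label{thm:mass}
Let all types be logit.
In each group let a fraction $\rs\in(0,1)$ be selfish and the rest be full altruists.
If $x$ has spread at most $\Gamma$, the pair $(x,\bx)$ has externality at most $K$, and $\rs\leq e^{-K\Gamma/4}$, then $\Lf(x)\leq\Lf(\bx)$.
\end{theorem}

We do not claim that the constant $4$ is optimal.
An example after the proof shows that it cannot be replaced by any constant larger than $32$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Overview}

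There are three steps.
\begin{enumerate}
\item Lemma~\ref{lem:suff} compares two flows and shows that~\eqref{eq:main} implies safety.
\item Lemma~\ref{lem:realize} shows that any finite collection of local responses satisfying two inequalities can be assembled into a network on which they cause harm.
\item Lemma~\ref{lem:separate} shows that if no such collection exists, then~\eqref{eq:main} holds.
\end{enumerate}
For feasible flows $x$ and $\bx$ we write
\[
\delta=x-\bx,\qquad u=\ell(x)-\ell(\bx),\qquad g=\mc(x).
\]
These may be indexed by paths or by edges; the products $\ip{u}{\delta}$ and $\ip{g}{\delta}$ are the same either way.
Since $\delta$ sums to zero over each group, adding a constant to a group's entries of $u$ or $g$ changes neither product.

\begin{lemma}\label{lem:suff}
Any two feasible flows satisfy $\ip{u}{\delta}\geq0$ and
\begin{equation}\label{eq:identity}
\Lf(x)-\Lf(\bx)=\ip{g-u}{\delta}-\sum_{e\in E}x_e\big(\ell_e'(x_e)\delta_e-u_e\big)\leq\ip{g-u}{\delta},
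\end{equation}
where affine edges contribute nothing to the sum.
If~\eqref{eq:main} holds, then $\pop$ is safe.
\end{lemma}

A \emph{test} consists of a type $\theta$, a pair $(V,y)\in F_\theta$, a vector $v\in\mathbb{R}^n$ and a split $\by\in D_\theta(v)$.
It describes a group that has view $V$ in a Nash flow and faces latencies $v$ in a selfish flow.
With $u=\ell(V)-v$ and $g=\mc(V)$, its \emph{score} is the point
\[
\big(\ip{u}{y-\by},\ \ip{g-u}{y-\by}\big)\in\mathbb{R}^2 .
\]
Let $\mathcal{C}$ be the cone of finite nonnegative combinations of scores.

\begin{lemma}\label{lem:realize}
If $\mathcal{C}$ contains a point with both coordinates positive, then $\pop$ is perverse.
\end{lemma}

In other words, monotonicity of latency, $\ip{u}{\delta}\geq0$, is essentially the only restriction that a network places on the interaction between groups.

\begin{lemma}\label{lem:separate}
If $\mathcal{C}$ contains no such point, then~\eqref{eq:main} holds for some $c\in[0,\infty]$.
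\end{lemma}

Together the three lemmas prove Theorem~\ref{thm:main}.

\subsection{Proofs of Supporting Lemmas}

\noindent\emph{Proof of Lemma~\ref{lem:suff}.}
Each $u_e\delta_e$ is nonnegative because $\ell_e$ is nondecreasing.
On each edge,
\[
x_e\ell_e(x_e)-\bx_e\ell_e(\bx_e)=\ell_e(x_e)\delta_e+(x_e-\delta_e)u_e
=(g_e-u_e)\delta_e-x_e\big(\ell_e'(x_e)\delta_e-u_e\big).
\]
Convexity gives $u_e\leq\ell_e'(x_e)\delta_e$, with equality for affine $\ell_e$.
This proves~\eqref{eq:identity}.

Now assume~\eqref{eq:main}, and let $x$ be a Nash flow and $\bx$ a selfish flow.
If $c=\infty$, then $x$ minimizes $\ip{g}{\cdot}$ over feasible flows, so $\ip{g}{\delta}\leq0$.
If $c<\infty$, applying~\eqref{eq:maxmon} to each group gives $\ip{u+cg}{\delta}\leq0$, and for $c>0$ this again yields $\ip{g}{\delta}\leq0$.
In both cases~\eqref{eq:identity} gives $\Lf(x)\leq\Lf(\bx)$.

If $c=0$, then $\ip{u}{\delta}=0$, so $u_e=0$ on every edge and $\Lf(x)-\Lf(\bx)=\ip{\ell(x)}{\delta}$.
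A random utility group has the same split in both flows, and a Wardrop group uses only shortest paths in both.
So each group contributes zero.
\hfill\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:realize}.}
Take finitely many tests $(\theta_j,V_j,y_j,v_j,\by_j)$ and coefficients $r_j>0$ whose combined score $(X,Y)$ has $X,Y>0$.
Form the following vectors, indexed by the set $I$ of pairs $(j,p)$:
\[
d_{jp}=r_j(y_{jp}-\by_{jp}),\qquad \hat u_{jp}=\ell_p(V_j)-v_{jp},\qquad \hat g_{jp}=\mc_p(V_j).
\]
Then $\ip{\hat u}{d}=X$ and $\ip{\hat g-\hat u}{d}=Y$.
Subtracting a constant from $v_j$ gives a test with the same score, so we may assume that all $\hat u_{jp}>0$.
Fix $s>0$ with $\sqrt{sX}\geq2\max\hat u_{jp}$, and put $R=\sum_jr_j$.

\smallskip
\emph{The routing problem.}
It depends on a large integer $N$ and a vector $\phi\in[0,1]^I$, both chosen below.
For each $j$, create $N$ groups of type $\theta_j$ and mass $r_j/N$.
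Let $Q$ be the set of all their paths, written $(j,k,p)$ with $1\leq k\leq N$.
Let $S$ be a random subset of $Q$ that contains each $(j,k,p)$ independently with probability $\phi_{jp}$.
There are two kinds of edges.
\begin{enumerate}
\item[(A)] For each state $(\ell,z)$ on path $p$ of $V_j$, each path $(j,k,p)$ receives a private edge with latency function $\ell$.
Its target flow is $z$.
\item[(B)] For each $A\subseteq Q$, let $\ell_A(z)=s\Pr[S=A]\,z$.
The paths in $A$ share one edge with latency function $\ell_A$, and each path outside $A$ receives a private edge with latency function $\ell_A$.
All these edges have target flow $R$.
\end{enumerate}
Let $x$ give the groups built from test $j$ the split $y_j$, and let $\bx$ give them the split $\by_j$.
On each edge, add background traffic that uses only this edge and brings its flow under $x$ to the target.
This is possible for (B) because the groups have total mass $R$.
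It is possible for (A) when $N$ is large, by condition (i).

Under $x$, the view of a group built from test $j$ is $V_j$ with the same states $(\ell_A,R)$, $A\subseteq Q$, appended to every path.
By condition (ii), $x$ is a Nash flow for every $\phi$.

\smallskip
\emph{Making $\bx$ a selfish flow.}
For $q=(j,k,p)$ we have $\delta_q=d_{jp}/N$.
The shared edges contribute to $u_q$ the amount
\[
s\sum_{A\ni q}\Pr[S=A]\sum_{q'\in A}\delta_{q'}
=s\sum_{q'\in Q}\Pr[q,q'\in S]\,\delta_{q'}
=s\phi_{jp}\ip{\phi}{d}+s\phi_{jp}(1-\phi_{jp})\frac{d_{jp}}{N}.
\]
The private edges of kind (B) contribute $s(1-\phi_{jp})d_{jp}/N$, and an edge of kind (A) contributes $\ell(z)-\ell(z-d_{jp}/N)$.
Therefore
\[
u_{(j,k,p)}=s\ip{\phi}{d}\,\phi_{jp}+\varepsilon_N(\phi)_{jp},
\]
where $\varepsilon_N:[0,1]^I\to\mathbb{R}^I$ is continuous and tends to zero uniformly as $N\to\infty$.
Consider the map
\[
H_N(\phi)=\frac{\hat u-\varepsilon_N(\phi)}{\sqrt{s\,\ip{\hat u-\varepsilon_N(\phi)}{d}}}.
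\]
Since $X>0$, it is well defined and continuous for large $N$, and it converges uniformly to the point $\hat u/\sqrt{sX}\in(0,1/2]^I$.
So for large $N$ it maps $[0,1]^I$ into itself, and Brouwer's theorem gives a fixed point $\phi$.
At a fixed point, $s\ip{\phi}{d}\phi=\hat u-\varepsilon_N(\phi)$, and hence $u_{(j,k,p)}=\hat u_{jp}$ exactly.

Under $x$, a group built from test $j$ has path latencies $\ell(V_j)+sR$.
Under $\bx$ they are therefore $v_j+sR$.
Since $\by_j\in D_{\theta_j}(v_j)$, the flow $\bx$ is a selfish flow.

\smallskip
\emph{The harm.}
We have $g_{(j,k,p)}=\hat g_{jp}+2sR$, so $\ip{g-u}{\delta}=Y$.
Only edges of kind (A) contribute to the sum in~\eqref{eq:identity}.
There are $O(N)$ of them, with finitely many distinct states, and by differentiability each contributes $o(1/N)$.
Thus $\Lf(x)-\Lf(\bx)=Y-o(1)$, which is positive for large $N$.
\hfill\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:separate}.}
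We may assume that some $F_\theta$ is nonempty.
The convex cone $\mathcal{C}$ is disjoint from the open positive quadrant.
Separating them gives $\lambda_1,\lambda_2\geq0$, not both zero, with $\lambda_1X+\lambda_2Y\leq0$ on $\mathcal{C}$.
With $\rho=\lambda_1-\lambda_2$, every test therefore satisfies
\begin{equation}\label{eq:sep}
\big\langle\rho\,(\ell(V)-v)+\lambda_2\,\mc(V),\ y-\by\big\rangle\leq0 .
\end{equation}

Suppose $\rho<0$.
Take any pair $(V,y)$ and a path $p$ with $y_p<1$.
Let $v_p=-t$, let the other entries of $v$ be zero, and let $t\to\infty$.
Then $\by_p\to1$, and the left side of~\eqref{eq:sep} is $\rho t(y_p-\by_p)+O(1)\to+\infty$, a contradiction.

If $\rho=0$, then $\lambda_2>0$.
The same limit, now for an arbitrary path $p$, gives $\ip{\mc(V)}{y}\leq\mc_p(V)$.
This is~\eqref{eq:main} with $c=\infty$.

If $\rho>0$, put $c=\lambda_2/\rho$.
Then~\eqref{eq:sep} says that $\ip{\ell(V)+c\,\mc(V)-v}{y-\by}\leq0$ for all $v$ and all $\by\in D_\theta(v)$.
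By~\eqref{eq:maxmon}, this is~\eqref{eq:main}.
\hfill\qed

\section{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:mass}}

\subsection{Overview}

Both proofs rest on one estimate, which strengthens $\ip{u}{\delta}\geq0$ when the externality is bounded.
In both theorems all path flows are positive.
Let
\[
\omega(a,a')=\int_0^1a^{t}a'^{\,1-t}\,dt=\frac{a-a'}{\log(a/a')}
\]
be the logarithmic mean, with $\omega(a,a)=a$.
Put $\omega_p=\omega(x_p,\bx_p)$ and $z_p=\log(x_p/\bx_p)$, so that $\delta_p=\omega_pz_p$.

\begin{lemma}\label{lem:gain}
If $x$ and $\bx$ are positive on all paths and have externality at most $K$, then
\[
\sum_{p\in\pset}\omega_pu_p^2\leq K\ip{u}{\delta}.
\]
\end{lemma}

\subsection{Proofs of the Lemma and Theorems}

\noindent\emph{Proof of Lemma~\ref{lem:gain}.}
Sums over edges below include only those with $u_e\neq0$.
For these, let $\tau_e=u_e/\log(x_e/\bx_e)>0$.
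The mean value theorem for $t\mapsto\ell_e(e^t)$ gives $\tau_e\leq m_e\ell_e'(m_e)$, so $\sum_{e\in p}\tau_e\leq K$.
By the Cauchy--Schwarz inequality, $u_p^2\leq K\sum_{e\in p}u_e^2/\tau_e$.
H\"older's inequality, applied under the integral that defines $\omega$, gives
\[
\sum_{p\ni e}\omega_p\leq\omega(x_e,\bx_e)=\frac{\delta_e\tau_e}{u_e}.
\]
Hence $\sum_p\omega_pu_p^2\leq K\sum_e(u_e^2/\tau_e)\sum_{p\ni e}\omega_p\leq K\sum_eu_e\delta_e$.
\hfill\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:threshold}.}
Write $\mu=1/\wu$, $\nu=1/\wl$ and $\lambda=1+\sqrt{\mu\nu}$, so that
\[
K^*=\frac{4\lambda}{(\sqrt\nu-\sqrt\mu)^2}.
\]

(a) Fix a group, in which mass $a_j$ has weight $w_j$.
Let $Z_j$ be the denominator of~\eqref{eq:logit} at $v=\ell(x)+w_jg$.
Then
\[
\log x_p=-\ell_p(x)-b_p-f(g_p),\qquad f(t):=-\log\sum_j\frac{a_j}{Z_j}e^{-w_jt}.
\]
The function $f$ is concave, and $f'(g_p)$ is the average weight on path $p$.
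So $\wl\leq f'\leq\wu$ between the least and the greatest $g_p$.
Replace $f$ outside this interval by its tangent lines, making it a bijection of $\mathbb{R}$ with the same bounds on its slope.

The selfish flow satisfies $\log\bx_p=-\ell_p(\bx)-b_p-f(g_0)$ for some number $g_0$ that depends only on the group.
Subtracting gives $z_p+u_p=f(g_0)-f(g_p)$.
Therefore
\[
g_p-g_0=-\nu_p(z_p+u_p)\qquad\text{for some }\nu_p\in[\mu,\nu].
\]
For background traffic $z_p=0$, and we take $\nu_p=\nu$.

Choose a finite $K\in(0,K^*]$ that bounds the externality.
By~\eqref{eq:identity} and then Lemma~\ref{lem:gain},
\begin{align*}
\Lf(\bx)-\Lf(x)&\geq\sum_p\omega_p\left[\nu_pz_p^2+(1+\nu_p)u_pz_p\right]\\
&\geq\sum_p\omega_p\left[\nu_pz_p^2+\big(\nu_p-\sqrt{\mu\nu}\big)u_pz_p+\frac{\lambda}{K}u_p^2\right].
\end{align*}
For $t\in[\mu,\nu]$ we have
\[
(t-\sqrt{\mu\nu})^2-t(\sqrt\nu-\sqrt\mu)^2=(t-\mu)(t-\nu)\leq0.
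\]
Hence $(\nu_p-\sqrt{\mu\nu})^2\leq4\nu_p\lambda/K$, and every bracket in the last sum is nonnegative.

\smallskip
(b) We may assume $\wl<\wu<\infty$, because $K^*(\wl,\wu)\to K^*(\wl,\infty)$ as $\wu\to\infty$.
Choose $K_0\in(K^*,K)$ with $K_0\neq1$.
The two groups have weights $w_1=\wl$ and $w_2=\wu$.
With $h=\sqrt{\wu/\wl}$, let
\[
\zeta_1=\tfrac12(1/h-1)<0,\qquad\zeta_2=\tfrac12(h-1)>0 .
\]
Since $K_0>K^*>4h/(h-1)^2>1/\zeta_2$, there are positive masses with $r_1+r_2=1$ and $r_1\zeta_1+r_2\zeta_2=1/K_0$.

The network has two bridges, each with latency function $2K_0z$.
Path $k\in\{1,2\}$ of group $i$ consists of bridge $k$ and a private edge of constant latency.
Let $d_i$ be the constant on its first path minus the constant on its second.
Let $r_i/2+t_i$ be the group's flow on its first path, and put $t=t_1+t_2$.
Its two marginal costs differ by $\gamma_i=d_i+8K_0t$, and the Nash conditions are
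\begin{equation}\label{eq:bridge}
t_i=-\frac{r_i}{2}\tanh\frac{d_i+4K_0t+w_i\gamma_i}{2},\qquad i=1,2.
\end{equation}
The selfish flow $(\bar t_1,\bar t_2)$ solves the same equations with $w_i=0$.

At $d=0$ both systems have the solution $0$, with Jacobian determinant $1+K_0\sum_ir_i(1+2w_i)>0$.
By the implicit function theorem, both have smooth solutions for small $d$.
Put $\delta_i=t_i-\bar t_i$ and $U=4K_0(\delta_1+\delta_2)$.
To first order in $d$, subtracting the two systems gives
\begin{equation}\label{eq:linear}
w_i\gamma_i=-\left(4\delta_i/r_i+U\right).
\end{equation}
The linearized map $d\mapsto(\delta_1,\delta_2)$ is invertible.
Indeed, if $\delta=0$, then $\gamma=0$ by~\eqref{eq:linear}, so $d_i=-8K_0t$.
Then~\eqref{eq:bridge} linearizes to $t=K_0t$, which forces $t=0$ and $d=0$.

We can therefore choose $d$ of order $\varepsilon$ so that $\delta_i=\varepsilon r_i\zeta_i/4+O(\varepsilon^2)$.
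Then $U=\varepsilon+O(\varepsilon^2)$ and $\gamma_i=-\varepsilon(\zeta_i+1)/w_i+O(\varepsilon^2)$.
All latencies are affine, so~\eqref{eq:identity} is an equality:
\[
\Lf(\bx)-\Lf(x)=\sum_i(U-\gamma_i)\delta_i
=\frac{\varepsilon^2}{4}\sum_ir_i\left[\zeta_i+\frac{\zeta_i(\zeta_i+1)}{w_i}\right]+O(\varepsilon^3).
\]
Substituting $\zeta_i=(w_i\sqrt{\mu\nu}-1)/2$ shows that the bracket equals $\lambda\zeta_i-\lambda/K^*$ for both $i$.
Hence
\[
\Lf(\bx)-\Lf(x)=\frac{\lambda\varepsilon^2}{4}\left(\frac1{K_0}-\frac1{K^*}\right)+O(\varepsilon^3),
\]
which is negative for small $\varepsilon>0$.
The externality tends to $K_0<K$ as $\varepsilon\to0$.
\hfill\qed

\medskip
When both weights tend to zero in a fixed ratio, the condition $K\leq K^*$ becomes $(\sqrt{1+K}-1)(\sqrt{\wu/\wl}-1)\leq2$.
This is Strang's condition~\cite{Strang} for the symmetrized product of any two positive definite matrices with condition numbers $1+K$ and $\wu/\wl$ to be positive semidefinite.

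\medskip
\noindent\emph{Proof of Theorem~\ref{thm:mass}.}
Fix a group; all sums run over its paths.
Let $v_p=\log\big(\xs_p/(\rs\bx_p)\big)$.
By~\eqref{eq:logit}, $v_p+u_p$ does not depend on $p$.
Counting the humans gives $\sum_p\bx_p(e^{v_p}-1)=0$.
Let $\psi(t)=\int_0^1e^{st}ds$, so that $t\psi(t)=e^t-1$, and put
\[
\tilde\omega_p=\omega(\xs_p,\bx_p)=\bx_p\,\psi(v_p-\Lambda)\leq\omega_p .
\]
Since $\psi$ is log-convex, $\psi(t-\Lambda)/\psi(t)$ is nonincreasing in $t$.
Comparing it with its value at $0$ gives $t\,\psi(t-\Lambda)\leq\psi(-\Lambda)(e^t-1)$ for $t$ of either sign.
So $\sum_p\tilde\omega_pv_p\leq0$; that is, the $\tilde\omega$-weighted mean $\bar v$ of $v$ is nonpositive.
Because the mean minimizes the weighted squared deviation,
\begin{equation}\label{eq:variance}
\sum_p\tilde\omega_p(v_p^+)^2\leq\sum_p\tilde\omega_p(v_p-\bar v)^2\leq\sum_p\tilde\omega_pu_p^2\leq\sum_p\omega_pu_p^2,
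\end{equation}
where $t^+=\max\{t,0\}$.

Let $\tilde g_p=g_p-\min_qg_q\in[0,\Gamma]$.
Altruists use only paths with $\tilde g_p=0$, and $\xs_p-\bx_p=\tilde\omega_p(v_p-\Lambda)$.
Using $(t-\Lambda)^+\leq(t^+)^2/(4\Lambda)$ and~\eqref{eq:variance},
\[
\sum_pg_p\delta_p=\sum_p\tilde g_p(\xs_p-\bx_p)\leq\Gamma\sum_p\tilde\omega_p(v_p-\Lambda)^+\leq\frac{\Gamma}{4\Lambda}\sum_p\omega_pu_p^2 .
\]
Summing over groups and applying Lemmas~\ref{lem:suff} and~\ref{lem:gain},
\[
\Lf(x)-\Lf(\bx)\leq\left(\frac{K\Gamma}{4\Lambda}-1\right)\ip{u}{\delta}\leq0,
\]
since $\rs\leq e^{-K\Gamma/4}$ means $K\Gamma\leq4\Lambda$.
\hfill\qed

\medskip
A variant of the three-link network of~\cite{Brown2020} limits the constant.
Let $\ra=1-\rs$ and $U=\log(2/(\rs)^2-1)$, and fix $K>U$.
Link $2$ has latency function $(K-U)z$, and links $1$ and $3$ have constant latencies.
A group of mass $1$ uses links $1$ and $2$, and a second group uses links $2$ and $3$.
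We construct flows in which all altruists take link $2$ and $u_2=U$.

Let the first group's humans split evenly in $x$.
Then $x_1=\rs/2$ and $\bx_1=(\rs)^2/2$.
Give the second group a very small selfish probability of using link $2$, and choose its mass so that $\delta_2=U/(K-U)$.
If that probability is small enough, then $\bx_2\leq1$, so the externality is at most $K$.
Finally, set $\ell_3=\mc_2(x_2)$ and $\ell_1=\ell_3+\Gamma$, and choose the biases to produce the stated probabilities.
By~\eqref{eq:identity},
\[
\Lf(x)-\Lf(\bx)=\frac{\Gamma\rs\ra}{2}-\frac{U^2}{K-U}.
\]
As $\ra\to0$ we have $U\sim4\ra$ and $\Lambda\sim\ra$, so there is harm once $K\Gamma>(32+o(1))\Lambda$.

\section{Conclusions}

We have characterized the network-agnostic populations that never do worse than selfish routing in multi-group congestion games.
For logit humans and bounded spread, this singles out one family of cost functions for machines, and we have found exactly how much diversity in altruism a bound on externalities allows.
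The necessity proof uses many groups and background traffic, and the characterization for one origin and destination with all paths open remains to be found.
It would also be useful to know what becomes possible when machines can remember past flows or observe the composition of traffic on each edge.

\end{document}
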